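\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\RL}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ft}{\overline F}
\newcommand{\Gt}{\overline G}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Which heavy tails can phase-type scale mixtures reproduce?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a phase-type distribution without an atom at zero. We give necessary and sufficient conditions for a heavy-tailed distribution $F$ on $(0,\infty)$ to be tail equivalent to a scale mixture of $G$. We assume no regularity of $F$ and place no restriction on the eigenvalues of $G$. There are two conditions: certain Hankel determinants must be asymptotically nonnegative wherever the tail of $F$ decays rapidly, and the scaling limits of that tail must be mixtures of rescaled tails of $G$. If $G$ is exponential, or $F$ is in the Gumbel domain of attraction, determinants alone decide the question. We also characterize the heavy-tailed distributions whose tails can be approximated by phase-type scale mixtures with uniformly small relative error. Both results rest on a stability theorem for the Bernstein--Widder characterization of Laplace transforms. Every $G$ reproduces the lognormal tail, with an explicit scaling distribution, while some smooth subexponential distributions in the Gumbel domain cannot even be approximated.
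\end{abstract}

\section{Introduction}

A \emph{phase-type scale mixture} is the law of a product $S\cdot Y$ of independent positive random variables, where $Y$ has a phase-type (PH) distribution $G$ and $S$ has an arbitrary \emph{scaling distribution} $H$. Its tail probability is
\begin{equation}\label{PHSM}
 M(x)=\int_0^\infty \Gt(x/s)\,\dd H(s),\qquad x\ge0.
\end{equation}
We study the inverse problem for \eqref{PHSM}. Given a heavy-tailed target $F$, is there a scaling distribution for which $M(x)/\Ft(x)\to1$ as $x\to\infty$? If there is, we say that $G$ \emph{reproduces} $F$.

The question comes from risk theory. PH distributions are weakly dense and lead to explicit ruin probabilities, but their tails are light. \citet{BNS} introduced mixtures with discrete scaling in order to keep the explicit formulas while allowing heavy tails. Approximation and estimation procedures were developed by \citet{PRXY} and \citet{BR}; for mixtures of exponentials see \citet{FW}. Weak denseness does not justify the use of these models for small probabilities. For that purpose one needs to know which tails the class can match in relative error.

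\citet{RX} investigated the tail of \eqref{PHSM} in order to guide the choice of $H$. They observed that regularly varying tails can be reproduced, by the lemma of \citet{Breiman}, and that heavy Weibullian tails can be reproduced, by a result of \citet{AD}. They left open the choice of a scaling distribution for the lognormal, and the same difficulty appears in the fits of \citet{BR}. Later work describes the tail of the mixture for further classes of scaling distributions \citep{ABBY,BY}. To our knowledge, the set of reproducible tails has not been determined for any $G$, including the exponential distribution. We determine it for every $G$.

Our first result concerns Laplace transforms. By the Bernstein--Widder theorem, a continuous function $f$ on an open interval is the Laplace transform of a nonnegative measure exactly when all matrices $[f((x_i+x_j)/2)]$ are positive semidefinite. We prove that this statement is stable in relative error, uniformly over all functions and all intervals (Theorem~\ref{stability}). For matrices of order two, the corresponding fact is the stability of convexity \citep{HU}. The closest other results we know are those of \citet{EK} and \citet{CK}, who use convexity to match a prescribed growth by a power series with nonnegative coefficients, within a constant factor or on the logarithmic scale. A ratio close to one requires more than convexity.

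Secondly, we prove the main result, Theorem~\ref{main}, which characterizes the heavy-tailed distributions reproduced by a given $G$. It is simplest when $F$ is in the Gumbel domain of attraction. If $\Gt(y)\sim cy^k\e^{-\lambda y}$ and $f(x)=x^{-k}\Ft(x)$, then $G$ reproduces such an $F$ if and only if
\begin{equation}\label{criterion}
 \liminf_{x_1,\dots,x_m\to\infty}\ \frac{\det\big[f\big(\tfrac{x_i+x_j}2\big)\big]_{i,j=1}^m}{f(x_1)\cdots f(x_m)}\ \ge0
 \qquad\text{for every } m.
\end{equation}
For exponential $G$ the same criterion applies to every heavy-tailed $F$.

Thirdly, we let $G$ vary and ask for a small relative error on the whole half-line. A heavy-tailed $F$ admits arbitrarily good approximations of this kind if and only if it is continuous and $f=\Ft$ satisfies \eqref{criterion} along points whose ratios tend to one (Theorem~\ref{closure}). Erlang distributions with discrete scaling then suffice.

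Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the stability theorem, and Section~\ref{sec4} the main theorem and examples. Section~\ref{sec5} treats discrete scaling and uniform approximation, and Section~\ref{sec6} concludes. Two classical theorems are recalled in the Appendix.

\section{Preliminaries}\label{sec2}

All distributions, including $G$, are concentrated on $(0,\infty)$. We call $F$ \emph{heavy-tailed} if $\limsup_{x\to\infty}\e^{\theta x}\Ft(x)=\infty$ for all $\theta>0$, and \emph{rapidly varying} if $\Ft(tx)/\Ft(x)\to0$ for all $t>1$. Heavy-tailed distributions in the Gumbel domain of attraction are rapidly varying \citep{BGT}. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$, and $f_n\approx g_n$ on $J_n$ if $\sup_{J_n}|f_n/g_n-1|\to0$. The index $n$ is often omitted from sequences of numbers.

A \emph{Laplace transform} on an interval $J$ is a function $\int_\RL\e^{-\theta x}\mu(\dd\theta)$, finite on $J$, with $\mu\ge0$. It is \emph{completely monotone} if $J=(0,\infty)$ and $\mu$ is carried by $[0,\infty)$. For $f>0$ and $\mathbf x=(x_1,\dots,x_m)$ let
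\begin{equation}\label{det}
 D(f;\mathbf x)=\det\bigg[\frac{f((x_i+x_j)/2)}{\sqrt{f(x_i)f(x_j)}}\bigg]_{i,j=1}^m .
\end{equation}
This is the quotient in \eqref{criterion}. It is nonnegative for Laplace transforms. It is unchanged by affine changes of variable and by multiplying $f$ by $\e^{\alpha x+\beta}$. We say that $f_n$ is \emph{asymptotically positive} on the intervals $J_n$ if
\[
 \liminf_{n\to\infty}\ \inf_{\mathbf x\in J_n^m}D(f_n;\mathbf x)\ge0\qquad\text{for every }m.
\]
The case $m=2$ bounds the entries in \eqref{det} by $1+o(1)$. The property therefore passes from $f_n$ to any $g_n\approx f_n$.

\subsection{Phase-type scale mixtures}

The Laplace--Stieltjes transform of a PH distribution is rational and has a unique pole of maximal real part, and its density is positive on $(0,\infty)$ \citep{OC}. Hence $\Gt(y)\sim cy^k\e^{-\lambda y}$ with $c,\lambda>0$ and an integer $k\ge0$. We absorb $\lambda$ into the scaling and write
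\begin{equation}\label{rho}
 \Gt(y)=y^k\e^{-y}\rho(y),\qquad \rho(y)\to c\quad(y\to\infty).
\end{equation}
Since $\Gt$ is positive and continuous with $\Gt(0)=1$, the function $t\mapsto\log\rho(\e^t)$ is uniformly continuous on $\RL$.

We use two kernels: $K(\theta,x)=\e^{-\theta x}$ with $\theta,x\in\RL$, and $K(\theta,x)=\Gt(\theta x)$ with $\theta\ge0$, $x>0$. A \emph{mixture} is a function $\int K(\theta,x)\nu(\dd\theta)$, where $\nu\ge0$ may have any total mass. We call the points of the support of $\nu$ its \emph{rates}. For the second kernel we speak of \emph{$G$-mixtures}; these include the nonnegative constants.

For either kernel there is a constant $C\ge1$ with the following property. If every rate of a mixture $Q$ is at least as large as every rate of a nonzero mixture $P$, then
\begin{equation}\label{MLR}
 \frac{Q(x)}{P(x)}\le C\,\frac{Q(y)}{P(y)},\qquad x\ge y.
\end{equation}
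By integration it suffices to check this for single rates. For the first kernel it holds with $C=1$. For the second, $\Gt(y)\asymp g(y):=(k+1+y)^k\e^{-y}$ and $-yg'(y)/g(y)$ is increasing, so $g(\theta x)/g(\theta'x)$ decreases in $x$ when $\theta>\theta'$.

The next lemma compares the two kernels.

\begin{Lemma}\label{transfer}
Let $\nu$ be a measure on $(0,\infty)$, and put $S(x)=\int\Gt(\theta x)\nu(\dd\theta)$ and $B(x)=\int c(\theta x)^k\e^{-\theta x}\nu(\dd\theta)$. For each $\eps>0$ there are $T$ and $C_\eps$, depending only on $\eps$ and $G$, such that whenever $B(x)<\infty$,
\[
 |S(x)-B(x)|\le\eps B(x)+C_\eps\sum_j B(2^jx).
\]
The sum runs over those $j\ge1$ for which $\nu(0,2^{1-j}T/x]>0$.
\end{Lemma}

\begin{proof}
Choose $T$ with $|\rho/c-1|\le\eps$ on $(T,\infty)$. This accounts for the rates $\theta>T/x$. Both integrands are bounded, so the other rates contribute $O(\nu(0,T/x])$. Finally, the $\nu$-measure of $\{T<2^j\theta x\le2T\}$ is at most a constant times $B(2^jx)$.
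\end{proof}

\section{Approximation by Laplace transforms}\label{sec3}

We first show how to assemble local approximations, for either kernel. We then construct local approximations for the exponential kernel.

\subsection{From local to global approximation}

Fix a kernel $K$ and a positive continuous function $f$. For an interval $J$ put
\[
 \err(f;J)=\inf_{M\text{ a mixture}}\ \sup_J\Big|\frac Mf-1\Big|,\qquad
 \kappa(J)=\inf_\theta\ \operatorname*{osc}_J\,\log\frac f{K(\theta,\cdot)},
\]
where $\operatorname{osc}$ is the supremum minus the infimum. On a nondegenerate compact interval the oscillation tends to infinity with $|\theta|$, so $\theta$ may be confined to a compact set. Thus $\kappa([a,b])$ is continuous and nondecreasing in $b$.

Let $\kappa_0=\log(32C^2(1+2C))$. Starting from the left endpoint $z_0$ of $J$, let $z_i$ be the first point with $\kappa([z_{i-1},z_i])=\kappa_0$, for as long as such a point exists in the interior of $J$. The \emph{nodes} $z_1,z_2,\dots$ divide $J$ into \emph{blocks}. By uniform continuity, a compact interval contains finitely many nodes.

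\begin{Lemma}\label{patch}
\begin{enumerate}[(i)]
\item Let $J$ be compact, $N\ge2$ and $\eps\le1/2$. If $\err(f;J')<\eps$ for every union $J'$ of at most $N$ consecutive blocks, then $\err(f;J)\le\eps+96C^2/N$.
\item Let $J=[z_0,\infty)$ have infinitely many blocks. If $\err(f;[z_i,z_{i+N}])\to0$ as $i\to\infty$ for every $N$, then some mixture $M$ satisfies $M(x)\sim f(x)$ as $x\to\infty$.
\end{enumerate}
\end{Lemma}

The functions $E_i$ in the proof play the role of the tangent monomials of \citet{EK}. Averaging over the position of the cuts is a standard device.

\begin{proof}
In case (ii) we may discard finitely many blocks. So for each node $z_i$ there is a mixture $M$, with measure $\nu$, such that $f/2\le M\le2f$ on the two adjacent blocks. Let $\theta_i$ be a median of the probability measure $K(\theta,z_i)\nu(\dd\theta)/M(z_i)$, and put
\[
 E_i(x)=f(z_i)K(\theta_i,x)/K(\theta_i,z_i).
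\]
Apply \eqref{MLR} to the rates $\theta\le\theta_i$ when $x\ge z_i$, and to the rates $\theta\ge\theta_i$ when $x\le z_i$. This gives $E_i\le8Cf$ on both blocks. Suppose $z_{i+1}$ is also a node. Splitting $\nu$ at $\theta_i$ and using \eqref{MLR} again, we get
\[
 f/E_i\le4C\big(1+f(z_{i+1})/E_i(z_{i+1})\big)\quad\text{on }[z_i,z_{i+1}].
\]
The oscillation of $\log(f/E_i)$ on this block is at least $\kappa_0$. Hence $E_i(z_{i+1})\le E_{i+1}(z_{i+1})/(2C)$, and symmetrically $E_{i+1}(z_i)\le E_i(z_i)/(2C)$. By \eqref{MLR} it follows that $\theta_i>\theta_{i+1}$, that $E_i\le E_{i+1}/2$ to the right of $z_{i+1}$, and that $E_{i+1}\le E_i/2$ to the left of $z_i$. Therefore
\begin{equation}\label{decay}
 E_i\le16C\,2^{-|i-l|}f\quad\text{on the block starting at }z_l .
\end{equation}

Now cut $J$ at a set of nodes $\{z_i:i\in Z\}$, and suppose that on the $j$th closed piece we have a mixture $M_j\le2f$. If that piece is $[z_i,z_{i'}]$, keep only the rates of $M_j$ in $(\theta_{i'},\theta_i]$; an endpoint of $J$ imposes no restriction. Let $M$ be the sum of all the parts kept.

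For either mixture adjacent to a cut $z_i$, inequality \eqref{MLR} shows that the rates $\theta>\theta_i$ contribute at most $2CE_i(x)$ when $x\ge z_i$. Likewise, the rates $\theta\le\theta_i$ contribute at most $2CE_i(x)$ when $x\le z_i$. On the $j$th piece, these bounds control both what was removed from $M_j$ and what the other pieces add. By \eqref{decay}, on a block of that piece starting at $z_l$,
\begin{equation}\label{cut}
 |M-M_j|\le32C^2f\sum_{i\in Z}2^{-|i-l|}.
\end{equation}

For (i), let $Z$ run through the residue classes modulo $N$ and average the resulting $N$ mixtures. The claim follows from \eqref{cut} and $\sum_i2^{-|i-l|}\le3$.

For (ii), divide the indices into consecutive groups $Z_0=\{0\},Z_1,Z_2,\dots$. Let their sizes tend to infinity so slowly that, on the interval spanned by $Z_j\cup Z_{j+1}$, some mixture $M_j$ has relative error $\eps_j\le1/2$ with $\eps_j\to0$. Choose one cut uniformly at random from each $Z_j$, $j\ge1$, and take the expectation of $M$. This is again a mixture. Since $\mathbb P(i\in Z)\to0$ as $i\to\infty$, its relative error tends to zero by \eqref{cut}.
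\end{proof}

\subsection{Stability of the Bernstein--Widder theorem}

In this subsection $K(\theta,x)=\e^{-\theta x}$.

\begin{theorem}\label{stability}
For every $\eps>0$ there is an integer $n$ with the following property. Let $f$ be positive and continuous on a compact or open interval $J$, and suppose that $D(f;\mathbf x)\ge-1/n$ for all $\mathbf x\in J^m$ and $m\le n$. Then some Laplace transform $L$ satisfies $|L/f-1|\le\eps$ on $J$.
\end{theorem}

The proof is by compactness. The difficulty is that $f$ may have features at many different scales, so that no single limit describes it.

We use two observations. First, to prove that a sequence of errors tends to zero, it suffices to find, for each $\eps$ and within each subsequence, a further subsequence on which the errors are $O(\eps)$. So we pass to subsequences freely, here and in Section~\ref{sec4}. Second, if asymptotically positive log-convex functions converge to a finite positive limit on an open interval, then the limit is a Laplace transform, by Theorem~\ref{BW}.

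\begin{Lemma}\label{oneblock}
Let $f_n$ be continuous, log-convex and asymptotically positive on compact intervals $J_n$. If $\kappa(J_n)$, computed for $f_n$, is bounded, then $\err(f_n;J_n)\to0$.
\end{Lemma}

\begin{proof}
Normalize so that $J_n=[0,1]$ and $f_n(0)=f_n(1)=1$. Then $f_n$ is convex, $f_n\le1$ and $f_n\asymp1$. Divide $[0,1]$ into a bounded number of cells on which $f_n$ oscillates by at most $\eps$, and mark their endpoints and midpoints. If a convex function $L$ is within $\eps$ of $f_n$ at the marked points, then it is within $7\eps$ everywhere. Here the lower bound comes from $L(x)\ge2L(w)-L(2w-x)$, where $w$ is the midpoint of the cell. So it suffices to match $f_n$ up to $o(1)$ at a fixed number of points depending on $n$.

We may assume that these points converge, that their ratios converge in $[0,\infty]$ where defined, and that $f_n\to h_0$ on $(0,1)$. The limit is a bounded Laplace transform, so its representation extends continuously to $[0,1]$.

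Choose scales $1=r_0,r_1,\dots,r_p$ with $r_j/r_{j-1}\to0$, such that every positive marked point tending to $0$ is asymptotic to a constant multiple of some $r_j$. We may assume $f_n(r_jt)\to h_j(t)$ for $t>0$ and $1\le j\le p$. Each $h_j$ is a bounded Laplace transform, hence completely monotone; set $h_j(0)=h_j(0+)$. Put also $r_{p+1}=r_p/n$ and $h_{p+1}\equiv1$. Convexity gives $f_n(y)\le f_n(x)+y$ for $x\le y$, and therefore
\[
 d_j:=h_j(\infty)-h_{j-1}(0)\ge0,\qquad 1\le j\le p+1.
\]
Thus the function
\[
 U_n(x)=\sum_{j=1}^{p+1}\Big[h_j(x/r_j)-h_j(\infty)+d_j\exp\big(-x/\sqrt{r_{j-1}r_j}\big)\Big]
\]
is completely monotone.

If $x\sim tr_l$ with $1\le l\le p$, the terms $j>l$ tend to zero, and the limits of the others telescope to $h_l(t)-h_0(0)$. Also $U_n(0)=1-h_0(0)$, and $U_n\to0$ uniformly away from $0$. Construct $V_n$ in the same way at the endpoint $1$. Then $h_0+U_n+V_n$ is a Laplace transform that differs from $f_n$ by $o(1)$ at every marked point.
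\end{proof}

\begin{Lemma}\label{Nblocks}
Lemma~\ref{oneblock} remains true if $J_n$ is only assumed to be a union of $N$ adjacent intervals with bounded $\kappa$, where $N$ is fixed.
\end{Lemma}

\begin{proof}
We use induction on $N$. Let the first two intervals be $[a,0]$ and $[0,b]$. If $\kappa([a,b])$ is bounded, merge them. Otherwise assume that $\kappa([a,b])\to\infty$, and normalize so that $f_n(0)=1$ and the chords of $\log f_n$ over the two intervals have slopes $-1$ and $1$. For some constant $C'$,
\[
 |x|-C'\le\log f_n(x)\le|x|\quad\text{on }[a,b].
\]
By convexity the lower bound holds on all of $J_n$. Since $\kappa([a,b])\le C'+2\min(|a|,b)$, both $|a|$ and $b$ tend to infinity. So we may assume that $f_n$ converges on $\RL$ to the Laplace transform of a finite measure $\mu$.

The interval $[a,1]$ has bounded $\kappa$, and $J_n\cap[-1,\infty)$ is a union of $N-1$ intervals with bounded $\kappa$. By induction there are Laplace transforms $L_n^-\approx f_n$ on the former and $L_n^+\approx f_n$ on the latter. By Theorem~\ref{Curtiss}, both their measures $\mu_n^\pm$ converge weakly to $\mu$.

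Take a continuous $w:\RL\to[0,1]$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Let $L_n$ be the transform of $w\mu_n^-+(1-w)\mu_n^+$. For $x\ge0$ in $J_n$,
\[
 L_n(x)-L_n^+(x)=\int w(\theta)\e^{-\theta x}(\mu_n^--\mu_n^+)(\dd\theta).
\]
This is $O(\e^{x/2})$ uniformly in $n$. It also tends to zero uniformly for bounded $x$, since the integrands are then uniformly bounded and equicontinuous. As $f_n(x)\ge\e^{x-C'}$, we get $L_n\approx f_n$ on $J_n\cap[0,\infty)$. The argument on $[a,0]$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stability}]
For compact intervals we must show that $\err(f_n;J_n)\to0$ whenever $f_n$ is continuous and asymptotically positive on $J_n$.

We first reduce to log-convex functions, following \citet{HU} and \citet{NN}. The determinants of order two show that $g=\log f_n$ satisfies $2g(z)\le g(z-r)+g(z+r)+\delta_n$, where $\delta_n\to0$. Let $\Delta$ be the largest excess of $g$ over its chord on a subinterval $[a,b]$, attained at $z$. Taking $r=\min(z-a,b-z)$ gives $2\Delta\le\Delta+\delta_n$. Hence $g$ is within $\delta_n$ of its greatest convex minorant, and we may replace it by that minorant.

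For fixed $N$, Lemma~\ref{Nblocks} shows that the largest error over unions of at most $N$ consecutive blocks tends to zero. Lemma~\ref{patch}(i) then gives $\limsup\err(f_n;J_n)\le96/N$, and $N$ is arbitrary.

If $J$ is open, exhaust it by compact intervals. The approximants are convex and locally bounded, so a subsequence converges. Its limit is a Laplace transform by Theorem~\ref{BW}.
\end{proof}

\section{Reproducible tail behavior}\label{sec4}

From now on the kernel is $\Gt(\theta x)$. We prove the general characterization first, and then specialize it to the maximum domains of attraction.

\subsection{The general case}

Call a sequence of intervals $[a_n,b_n]$ \emph{steep} for $F$ if $a_n\to\infty$ and, for every $t>1$,
\[
 \sup\big\{\Ft(tx)/\Ft(x):a_n\le x\le b_n/t\big\}\to0,
\]
where $\sup\emptyset=0$. In particular, intervals with $a_n\to\infty$ and $b_n/a_n\to1$ are steep. The union of two adjacent steep sequences is steep, because an interval $[x,tx]$ in the union meets one of them in an interval of ratio at least $\sqrt t$.

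\begin{theorem}\label{main}
Let $G$ be a PH distribution on $(0,\infty)$, with $k$ as in \eqref{rho}, and let $F$ be heavy-tailed. Then $G$ reproduces $F$ if and only if both of the following hold.
\begin{enumerate}[(A)]
\item The function $x^{-k}\Ft(x)$ is asymptotically positive on every steep sequence of intervals.
\item If $x_n\to\infty$, $\gamma_n>0$, $t_0\ge0$ and $\gamma_n\Ft(tx_n)\to h(t)<\infty$ for all $t>t_0$, then $h$ is a $G$-mixture on $(t_0,\infty)$, possibly zero.
\end{enumerate}
\end{theorem}

Limit functions such as those in (B) go back to \citet{Feller}. If $G$ is Erlang of order $k+1$, then (B) says that $-h'(t)/t^k$ is a Laplace transform with nonnegative rates. Both conditions are unchanged if $\Ft$ is replaced by an asymptotically equivalent tail.

\begin{proof}[Proof of necessity]
We may assume $\Ft(x)=\int\Gt(\theta x)\nu(\dd\theta)$ for a probability measure $\nu$ on $(0,\infty)$. Let $[a,b]$ be steep, and define the Laplace transform
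\[
 L_n(x)=b^{-k}\int\e^{\theta(b-x)}\Gt(\theta b)\,\nu(\dd\theta).
\]
For (A) it suffices to show that $x^kL_n(x)/\Ft(x)\to1$ along any sequence $x\in[a,b]$. The ratio of the two integrands is $\rho(\theta b)/\rho(\theta x)$. If $x/b\to1$, this tends to $1$ uniformly in $\theta$. Otherwise we may assume $x\le b/t$ for some $t>1$. The ratio is close to $1$ when $\theta x>T$ and $T$ is large. For $\theta x\le T$, both integrands are bounded by a constant depending on $T$, and
\[
 \nu(0,T/x]\le\Ft(tx)/\Gt(tT)=o(\Ft(x)).
\]
This proves (A).

For (B), write $\gamma_n\Ft(tx_n)=\int\Gt(\theta t)\nu_n(\dd\theta)$. The $\nu_n$ are uniformly bounded on compact subsets of $[0,\infty)$, so a subsequence converges vaguely. For $t_0<t'<t$ we have $\Gt(\theta t)/\Gt(\theta t')\to0$ as $\theta\to\infty$, and the integrals at $t'$ are bounded. Hence the integrals at $t$ converge to the integral against the vague limit.
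\end{proof}

For sufficiency, assume (A) and (B). We may suppose that $F$ is continuous. Indeed, (A) for the two points $x_n-2s_n$ and $x_n$, with $s_n>0$ small enough, gives $\Ft(x_n-)/\Ft(x_n)\to1$ whenever $x_n\to\infty$. Linear interpolation on a fine enough grid therefore yields an equivalent continuous tail.

We say that a sequence $u\to\infty$ \emph{starts a plateau} if $\Ft(x)/\Ft(u)\to1$ whenever $x\ge u$ and $x/u\to1$.

\begin{Lemma}\label{steep}
Let $[a,u]$ be steep. There are $\delta\to0$, constants $\beta_n\ge0$ and $G$-mixtures $S_n$ with all rates at least $1/(\delta u)$, such that $\Ft\approx S_n+\beta_n$ on $[a,u]$. If $u$ starts a plateau, then $S_n(u)=o(\Ft(u))$.
\end{Lemma}

\begin{proof}
By a diagonal argument we can choose $\delta\to0$ so that the point $y=\max(a,(1-\delta^3)u)$ satisfies $y=a$ or $\Ft(u)\le\delta\Ft(y)$. The interval $[a,u+2\delta u]$ is steep. By (A) and Theorem~\ref{stability}, we have $\Ft(x)\approx x^kL_n(x)$ on it, for Laplace transforms $L_n$ with measures $\mu_n$. Write $x^kL_n=B_n+\Lambda_n$, where $B_n$ comes from the rates $\theta>1/(\delta u)$. Put $\beta_n=\Lambda_n(u)=O(\Ft(u))$.

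The rates below $-1/(\delta^2u)$ contribute $O(\Ft(u))$ at $u+2\delta u$, and hence $O(\e^{-2/\delta}\Ft(u))$ on $[a,u]$. The other rates in $\Lambda_n$ satisfy $|\theta|(u-y)\le\delta$. Therefore $\Lambda_n=\beta_n+o(\Ft(u))$ on $[y,u]$. If $y>a$, it follows that $\Lambda_n(y)=o(B_n(y))$. Since $\Lambda_n/B_n$ is nondecreasing, $\Lambda_n$ is then $o(\Ft)$ on $[a,y]$, and so is $\beta_n$. In all cases $\Ft\approx B_n+\beta_n$ on $[a,u]$.

Let $S_n$ be the $G$-mixture with measure $\mu_n(\dd\theta)/(c\theta^k)$ on $\theta>1/(\delta u)$. In Lemma~\ref{transfer}, only terms with $2^jx\le2T\delta u$ occur, so $2^jx\le u$ for large $n$. By steepness these terms satisfy $B_n(2^jx)\le2q_n^j\Ft(x)$, where $q_n\to0$. Thus $S_n-B_n=o(\Ft)$ uniformly on $[a,u]$.

Finally,
\[
 L_n(u)-2L_n(u+\delta u)+L_n(u+2\delta u)=\int\e^{-\theta u}(1-\e^{-\theta\delta u})^2\mu_n(\dd\theta)\ge(1-\e^{-1})^2u^{-k}B_n(u).
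\]
If $u$ starts a plateau, the left side is $o(L_n(u))$. This gives the last claim.
\end{proof}

Call a sequence $[a,b]$ with $a\to\infty$ \emph{gentle} if $\liminf b/a>1$ and there are $\theta\ge0$ with $\theta a$ bounded such that $\Ft(x)\asymp\Ft(a)\Gt(\theta x)$ on $[a,b]$, uniformly in $n$.

\begin{Proposition}\label{window}
If $J_n=[a_0,b_0]$ is a union of a fixed number of adjacent pieces, each steep or gentle, then $\err(\Ft;J_n)\to0$.
\end{Proposition}

\begin{proof}
We use induction on the number of gentle pieces. If there are none, Lemma~\ref{steep} applies. Otherwise let $[a,b]$ be the first gentle piece, with parameter $\theta$. The interval $[a_0,a]$ is steep, and may be a single point.

\emph{Step 1: reductions.} Suppose that $\theta b$ is bounded, so that $\Ft\asymp\Ft(a)$ on $[a,b]$, and that another piece $[b,b']$ follows. If that piece is gentle, then so is $[a,b']$. Suppose it is steep. Along a subsequence, $\Ft(tb)/\Ft(b)$ has a finite nonzero limit on a half-line containing $1$ in its interior. By (B) this limit is continuous and strictly positive. Steepness then forces $b'/b\to1$, so $\Ft(b')/\Ft(b)\to1$ and $[a,b']$ is again gentle. After merging pieces, we are left with two cases:
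\[
 \text{(I)}\quad\theta b\text{ is bounded and }b=b_0;\qquad\qquad\text{(II)}\quad\theta b\to\infty.
\]

We may assume that $\Ft(ta)/\Ft(a)\to h(t)$ for $t>1$, where $h(1+)>0$. Let $u\ge a$ be such that $u/a\to1$ slowly enough that $\Ft(u)/\Ft(a)\to h(1+)$. Then $u$ starts a plateau and $[a_0,u]$ is steep. Put $\varphi_n=\Ft/\Ft(u)$.

Consider any scale $r$ with $u/r\to t_*<\infty$. By Helly's theorem and (B), along a subsequence $\varphi_n(tr)$ converges for $t>t_*$ to a $G$-mixture bounded by $1$. The convergence is locally uniform, since the functions are monotone and the limit is continuous. By monotone convergence the representation extends to $t=t_*$; in particular the measure is finite if $t_*=0$. If $t_*>0$, the choice of $u$ shows that convergence also holds along points $x\ge u$ with $x/r\to t_*$.

Let $r_0=b$ in case (I) and $r_0=1/\theta$ in case (II). Let $h_0$ be the limit at this scale, with measure $\nu_0$ and left endpoint $t_0$.

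\emph{Step 2: the right part in case (II).} Here $h_0\asymp\Gt$ at infinity, so $\nu_0$ has no mass below $1$. By \eqref{MLR} and dominated convergence, $h_0(t)/\Gt(t)\to A:=\nu_0\{1\}$, and hence $A>0$. Choose $v$ with $3v\le b$ and $\theta v\to\infty$, so slowly that $\varphi_n(x)\approx h_0(\theta x)$ on $[(t_0+1)r_0,3v]$. We claim that there are $G$-mixtures $P_n$, with rates at most $\ell_0:=\theta+1/v$, such that
\begin{equation}\label{onset}
 P_n\approx\varphi_n\ \text{ on }[2v,b_0],\qquad P_n(x)\approx A\,\Gt(\theta x)\ \text{ on }(0,2v].
\end{equation}

The interval $[v,b]$ is steep, so the induction hypothesis gives $G$-mixtures $\widetilde P_n\approx\varphi_n$ on $[v,b_0]$. Multiply the measure of $\widetilde P_n$ by $\Gt(2v\xi)$, where $\xi$ denotes the rate, and normalize it to a probability measure $\pi_n$. Put
\[
 w=(\xi-\theta)v,\qquad W(\xi,x)=\frac{\Gt(\xi x)\,\Gt(2v\theta)}{\Gt(\theta x)\,\Gt(2v\xi)}.
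\]
Since $\widetilde P_n(x)\approx A\Gt(\theta x)$ on $[v,3v]$,
\[
 \int\big(W(\xi,v)+W(\xi,3v)\big)\,\pi_n(\dd\xi)\to2 .
\]
By \eqref{rho}, the integrand is $(2+o(1))\cosh w$ uniformly for $\xi\ge\theta/2$, and it tends to infinity uniformly for $\xi<\theta/2$. Hence $w\to0$ in $\pi_n$-probability.

Let $P_n$ be the part of $\widetilde P_n$ with $w\le1$. The discarded part is negligible at $2v$, and by \eqref{MLR} it stays negligible to the right. This is the first half of \eqref{onset}. For $x\le2v$,
\[
 P_n(x)/\Gt(\theta x)=(A+o(1))\int_{w\le1}W(\xi,x)\,\pi_n(\dd\xi).
\]
On $w<-1$ we have $W\le C$ by \eqref{MLR}. On $|w|\le1$ we have $\xi/\theta\to1$, so $W=(1+o(1))\e^{w(2-x/v)}$ uniformly, by the uniform continuity of $\log\rho(\e^t)$. This proves the second half.

Given $\eps>0$, choose $T_0\ge t_0+1$ so that $h_0\le(1+\eps)A\Gt$ on $[T_0,\infty)$. In case (I), put instead $P_n=0$, $\ell_0=0$ and $T_0=1$.

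\emph{Step 3: extension down to $u$.} On $[u,T_0r_0]$ we have $\varphi_n\asymp1$. Mark a bounded number of points of this interval, including its endpoints, so that $\varphi_n$ drops by a factor of at most $1+\eps$ between neighbors. Choose scales $r_0,r_1,\dots,r_p$, with $p\ge0$, $r_j/r_{j-1}\to0$ and $r_p\asymp u$, such that each marked point is asymptotic to a constant multiple of one of them. Let $h_j$ be the limit at scale $r_j$, with measure $\nu_j$. For $j\ge1$ put
\[
 \ell_j=(r_{j-1}r_j)^{-1/2},\qquad d_j=h_j(\infty)-h_{j-1}(0+),
\]
and note that $d_j\ge0$ by monotonicity. For a large constant $T$ define
\[
 Q_n(x)=\sum_{j=0}^p\int_{\ell_j\le\xi/r_j\le T/u}\Gt(\xi x/r_j)\,\nu_j(\dd\xi)+\sum_{j=1}^pd_j\Gt(\ell_jx),\qquad M_n=P_n+Q_n .
\]

Let $x\sim tr_l$ be a marked point. Let $n\to\infty$ and then $T\to\infty$. The sum of $P_n$ and the term $j=0$ tends to $h_0(t)$ if $l=0$, and to $h_0(0+)$ if $l>0$. The two terms with index $j\ge1$ together tend to
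\[
 h_j(0+)-h_{j-1}(0+)\ \text{ if }j<l,\qquad h_l(t)-h_{l-1}(0+)\ \text{ if }j=l,\qquad 0\ \text{ if }j>l.
\]
The total is $h_l(t)$, which is also the limit of $\varphi_n(x)$. Fix $T$ large enough. Since $M_n$ and $\varphi_n$ are monotone, $M_n/\varphi_n=1+O(\eps)$ on $[u,T_0r_0]$ for large $n$.

In case (I) this interval is $[u,b_0]$. In case (II), \eqref{onset} gives $P_n/\varphi_n=1+O(\eps)$ on $[T_0r_0,b_0]$. Moreover $Q_n\le(\eps+o(1))P_n$ at $T_0r_0$, and all rates of $Q_n$ are at least $\ell_0$. By \eqref{MLR}, $Q_n=O(\eps)P_n$ to the right of that point. In both cases $M_n/\varphi_n=1+O(\eps)$ on $[u,b_0]$, with a constant depending only on $G$. All rates of $M_n$ are $O(1/u)$.

\emph{Step 4: the left part.} Apply Lemma~\ref{steep} to $[a_0,u]$. It gives $S_n(u)=o(\Ft(u))$ and $\beta_n\sim\Ft(u)$. We show that $S_n+\Ft(u)M_n$ has relative error $O(\eps)$ on $J_n$.

On $[u,b_0]$ the term $S_n$ is negligible by \eqref{MLR}. On $[a_0,u]$ we must compare $\Ft(u)M_n(x)$ with $\beta_n$. The measure of $M_n$ has bounded mass, since its rates are $O(1/u)$ and $M_n(u)$ is bounded. If $x/u\to1$, then $M_n(x)=M_n(u)+o(1)=1+O(\eps)$. If $x\le u/t$ for some $t>1$, then both $\Ft(u)M_n(x)$ and $\beta_n$ are $o(\Ft(x))$, by steepness. This completes the induction.
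\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Divide $[1,\infty)$ into blocks for $\Ft$. There are infinitely many. Otherwise compactness in $\theta$ would give $\Ft(x)\asymp\Gt(\theta x)$ on a half-line for some $\theta\ge0$, which is impossible for a heavy tail.

Consider any sequence of blocks $[a,b]$ with $a\to\infty$. On them $\Ft(x)/\Ft(a)\asymp\Gt(\theta x)/\Gt(\theta a)$ for suitable $\theta$. The sequence is steep if $b/a\to1$ or $\theta a\to\infty$, and it is gentle if $\liminf b/a>1$ and $\theta a$ is bounded. So it has a subsequence of one of these two kinds. By Proposition~\ref{window}, the hypothesis of Lemma~\ref{patch}(ii) holds, and some $G$-mixture $M$ satisfies $M\sim\Ft$.

The measure $\nu$ of $M$ is finite on bounded sets. It has no atom at $0$ because $\Ft\to0$, and it charges every neighborhood of $0$ because $F$ is heavy-tailed. Hence, for any $\theta_0>0$, the rates $\theta\ge\theta_0$ are asymptotically negligible. Choose $\theta_0$ with $\nu(0,\theta_0)\le1$, restrict $\nu$ to $(0,\theta_0)$, and place the missing mass at $\theta_0$. The image of this measure under $\theta\mapsto1/\theta$ is the required scaling distribution.
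\end{proof}

\subsection{Maximum domains of attraction}

If $\Ft$ is regularly varying with index $-\alpha\le0$, then steep intervals have $b/a\to1$, and (A) is automatic. Condition (B) holds because $t^{-\alpha}$ is a multiple of $\int\Gt(\theta t)\theta^{\alpha-1}\dd\theta$ when $\alpha>0$, and is constant when $\alpha=0$. This recovers the known answer in the Fr\'echet domain. In the Gumbel domain it is (B) that is automatic.

\begin{Corollary}\label{Gumbel}
Let $F$ be heavy-tailed. Suppose that $F$ is rapidly varying or that $G$ is exponential. Then $G$ reproduces $F$ if and only if $f(x)=x^{-k}\Ft(x)$ satisfies \eqref{criterion}.
\end{Corollary}

\begin{proof}
If $F$ is rapidly varying, every sequence of intervals tending to infinity is steep, and every limit in (B) is zero. Now let $G$ be exponential. Then \eqref{criterion} is necessary because $G$-mixtures are Laplace transforms, and it implies (A). It also shows that any limit $h$ in (B) has positive semidefinite matrices $[h((t_i+t_j)/2)]$. Being monotone and midpoint convex, $h$ is continuous, so it is a Laplace transform by Theorem~\ref{BW}. Its rates are nonnegative because it is bounded at infinity.
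\end{proof}

Thus, for rapidly varying heavy tails, $G$ matters only through $k$. It reproduces exactly the same tails as the Erlang distribution of order $k+1$, whatever its other eigenvalues are.

For regular targets the scaling distribution can be written down. The calculation below is a saddle-point argument of the kind used by \citet{BKR}.

\begin{Proposition}\label{explicit}
Let $G$ satisfy \eqref{rho} and let $\Ft(x)\sim x^k\e^{-\phi(x)}$. Suppose that, for large $x$, $\phi$ is of class $C^3$ with $\phi''<0$, that $\phi'\to0$, and that $\sigma=(-\phi'')^{-1/2}$ satisfies $\sigma'\to0$. For large $z_0$, let $H$ be the image under $z\mapsto1/\phi'(z)$ of the measure
\begin{equation}\label{formula}
 \frac{\exp\{z\phi'(z)-\phi(z)\}}{\sqrt{2\pi}\,c\,\phi'(z)^k\sigma(z)}\,\dd z,\qquad z>z_0,
\end{equation}
completed to a probability measure by one atom. Then the mixture \eqref{PHSM} satisfies $M\sim\Ft$.
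\end{Proposition}

\begin{proof}
Take $z_0$ with $|\sigma'|\le1$ on $[z_0,\infty)$. For the rates $\theta=\phi'(z)$ and the measure \eqref{formula}, the function $B$ of Lemma~\ref{transfer} satisfies
\begin{equation}\label{saddle}
 \frac{B(x)}{x^k\e^{-\phi(x)}}=\frac1{\sqrt{2\pi}}\int\e^{-\Delta}\dd\tau,\qquad
 \tau=\int_x^z\frac{\dd y}{\sigma(y)},
\end{equation}
where $\Delta=\phi(z)+\phi'(z)(x-z)-\phi(x)$. Put $V=(z-x)/\sigma(z)$. Then $\dd\Delta/\dd\tau=V$ and $\dd V/\dd\tau=1-V\sigma'(z)$. Hence $|V|\ge1-\e^{-|\tau|}$ and $\Delta\ge|\tau|-1$. As $x\to\infty$, the range of $\tau$ exhausts $\RL$ and $\Delta\to\tau^2/2$. Dominated convergence gives $B\sim\Ft$.

Since $\sigma(x)=o(x)$, we have $x\phi'(x)\ge x\int_x^{2x}\sigma^{-2}\to\infty$. So $B$ is rapidly varying, and Lemma~\ref{transfer} gives $S\sim B$. In particular $S$ is finite. As the rates are bounded, \eqref{formula} has finite mass, which is at most $1$ for large $z_0$. The added atom has a negligible tail.
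\end{proof}

\begin{Example}[Lognormal target]\label{lognormal}
For the lognormal distribution with parameters $0$ and $\beta^2$, take
\[
 \phi(x)=\frac{\log^2x}{2\beta^2}+k\log x+\log\log x+\log\frac{\sqrt{2\pi}}\beta .
\]
Then $\sigma'(x)\sim\beta/\sqrt{\log x}\to0$. Hence every PH distribution reproduces the lognormal, and \eqref{formula} is a suitable scaling distribution. This settles the case left open by \citet{RX}.
\end{Example}

\begin{Example}[A threshold in the Gumbel domain]\label{threshold}
Let $0\le a<1$ and $\omega>0$, and let $F$ be a smooth distribution with
\[
 \Ft(x)=\e^{-\sqrt x}\big(1+a\cos(2\omega x^{1/4})\big)\quad\text{for large }x.
\]
Then $F$ is subexponential and in the Gumbel domain of attraction. If $a\le\e^{-\omega^2/2}$, every PH distribution reproduces $F$. If $a>\e^{-\omega^2/2}$, none does.
\end{Example}

\begin{proof}
The hazard rate $r$ satisfies $r(x)\sim1/(2\sqrt x)$ and $r'(x)=O(x^{-3/2})$. So $(1/r)'\to0$, which is the von Mises condition. Also $F$ is long-tailed and $\Ft\asymp\e^{-\sqrt x}$, and a long-tailed distribution whose tail is comparable to a subexponential tail is subexponential \citep{FKZ}.

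Let $a\le\e^{-\omega^2/2}$. In \eqref{saddle}, take $k=0$ and $\phi(x)=\sqrt x$, so that $\sigma(x)=2x^{3/4}$ and $\tau=2z^{1/4}-2x^{1/4}$. Insert the nonnegative weight $1+a\e^{\omega^2/2}\cos(2\omega z^{1/4})$. The right side of \eqref{saddle} becomes $1+a\cos(2\omega x^{1/4})+o(1)$. Thus $\Ft$ is asymptotic to a Laplace transform, and so is $x^{-k}\Ft$ for every $k$. Corollary~\ref{Gumbel} applies.

Let $a>\e^{-\omega^2/2}$, and choose $x_n$ with $\omega x_n^{1/4}=\pi n$. After multiplication by an exponential function of $u$, the function $\Ft(x_n+2x_n^{3/4}u)$ converges to
\[
 \e^{u^2/2}(1+a\cos\omega u)=\int\e^{-\theta u}\big(1+a\e^{\omega^2/2}\cos\omega\theta\big)\frac{\e^{-\theta^2/2}}{\sqrt{2\pi}}\,\dd\theta .
\]
The density on the right changes sign. By uniqueness of Laplace transforms and Theorem~\ref{BW}, some determinant \eqref{det} of the limit is negative. The corresponding points have ratios tending to one, so (A) fails for every $k$.
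\end{proof}

\section{Discrete scaling distributions and uniform approximation}\label{sec5}

Applications use discrete scaling distributions, and they require accuracy at moderate as well as large arguments. Here \emph{discrete} means supported on a sequence $0<s_1<s_2<\cdots$ tending to infinity. The next lemma shows that the scaling distribution in Theorem~\ref{main} can always be taken discrete.

\begin{Lemma}\label{discrete}
Let $H$ in \eqref{PHSM} have unbounded support, and let $\eps>0$. There is a discrete scaling distribution whose mixture with $G$ has a tail $M^*$ satisfying $|M^*/M-1|\le\eps$ on $[0,\infty)$ and $M^*\sim M$.
\end{Lemma}

\begin{proof}
The tail $M$ decays more slowly than every exponential. Hence $s\mapsto\Gt(\cdot/s)/M$ is a continuous map into the space $C_0[0,\infty)$ with the supremum norm. Choose $s_0$ with $H(0,s_0]\le\frac\eps2H(s_0,\infty)$, and move the mass of $(0,s_0]$ to $s_0$. The relative error is at most $\eps/2$. For $j\ge1$, round the mass of $(2^{j-1}s_0,2^js_0]$ to finitely many points of that interval, with relative error at most $2^{-j-1}\eps$. All these errors lie in $C_0[0,\infty)$, and their sum converges in norm.
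\end{proof}

\begin{theorem}\label{closure}
For a heavy-tailed distribution $F$ on $(0,\infty)$, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\eps>0$, some phase-type scale mixture has a tail $M$ with $|M/\Ft-1|\le\eps$ on $[0,\infty)$.
\item The same holds with $G$ Erlang and $H$ discrete.
\item $F$ is continuous, and $\Ft$ is asymptotically positive on $[a_n,b_n]$ whenever $a_n\to\infty$ and $b_n/a_n\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). Then $F$ is a uniform limit of continuous functions. By Theorem~\ref{main}, each $M$ satisfies (A), and hence (c). So the lower limit of the determinants of order $m$ for $\Ft$ is at least $-O(\eps)$, with a constant depending only on $m$. This gives (c). Now assume (c).

\emph{Step 1: $f_n(x)=x^{-n}\Ft(x)$ is asymptotically positive on $(0,\infty)$.} Since $\Ft$ is continuous and positive on $[0,\infty)$, condition (c) holds without the requirement $a_n\to\infty$. In particular there is $\vartheta\in(0,1)$ such that $\Ft(z)^2\le\e\,\Ft(z-r)\Ft(z+r)$ for all $z>0$ and $0\le r\le\vartheta z$. Fix $n_0$ with $n_0\log(1-\vartheta^2)<-1$. Let $\Delta$ be the largest excess of $\log f_{n_0}$ over its chord on an interval $[a,b]$, attained at $z$. With $r=\min(\vartheta z,z-a,b-z)$,
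\[
 2\log f_{n_0}(z)-\log f_{n_0}(z-r)-\log f_{n_0}(z+r)\le1+n_0\log(1-r^2/z^2).
\]
The left side is nonnegative by the choice of $z$, so $r\ne\vartheta z$. Then one of $z\pm r$ is an endpoint, the left side is at least $\Delta$, and $\Delta\le1$. So all entries in \eqref{det} for $f_{n_0}$ are at most $\e$.

Now take $m$ points depending on $n$, with ratios converging in $[0,\infty]$. Group together those whose ratios tend to one. For $x$ and $y$ in different groups, the entry for $f_n$ is at most $\e\,(2\sqrt{xy}/(x+y))^{n-n_0}$, which tends to zero. Within a group, the matrix is the entrywise product of the matrices for $\Ft$ and for the Laplace transform $x^{-n}$. By (c) and Schur's product theorem, every limit of the full matrix is positive semidefinite.

\emph{Step 2: a density.} Fix a small $\delta>0$. By Theorem~\ref{stability} there are $n\ge1$ and a Laplace transform $L$ with $|\log(x^nL/\Ft)|\le\delta^2$ on $(0,\infty)$. Since $L\to0$ at infinity, $-L'$ is completely monotone. The function $x^nL$ need not decrease, so we cannot obtain a density by differentiating it.

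Put $R=-\log\Ft$ and $\eta=-L'/L>0$. Then
\begin{equation}\label{hazard}
 \Big|\int_x^y\eta-\big(R(y)-R(x)\big)-n\log(y/x)\Big|\le2\delta^2,\qquad 0<x<y.
\end{equation}
Choose $0=x_0<x_1<\cdots$ with $R(x_j)=j\delta$. On $I_j=(x_j,x_{j+1}]$ let $\chi_A(x)=\max(x_j/x,\,x/x_{j+1})^A$. For $A>0$ and $0<t<1$, the set $\{\chi_A>t\}$ consists of at most two intervals, of total logarithmic length at most $2\log(1/t)/A$. Applying \eqref{hazard} to these sets and integrating over $t$ gives
\[
 \int_{I_j}\chi_A\eta\le\delta+4\delta^2+2n/A .
\]
As $A\downarrow0$ the integral increases continuously to a value in $[\delta-2\delta^2,\infty]$. So for some $A_j\in[0,2n/\delta^2]$ it is within $5\delta^2$ of $\delta$.

Let $\chi=\chi_{A_j}$ on $I_j$. Then $\log\chi$ is a Lipschitz function of $\log x$. Put $q=\chi\,x^n(-L')=\chi\eta\,x^nL$. On $I_j$ we have $x^nL=\e^{-j\delta}(1+O(\delta))$, so $\int_{I_j}q=\delta\e^{-j\delta}(1+O(\delta))$. Summing over $j$ gives $\int_x^\infty q=(1+O(\delta))\Ft(x)$ uniformly in $x\ge0$.

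\emph{Step 3: smoothing.} We use the Post--Widder operator. Let $Y_p$ be a gamma variable with integer shape $p$ and mean one, and put
\[
 \widetilde\chi_p(x)=\mathbb E\,\chi(x/Y_p)=x^p\int_0^\infty\chi(1/\theta)\frac{p^p\theta^{p-1}}{(p-1)!}\e^{-p\theta x}\dd\theta .
\]
If $A$ is the Lipschitz constant from Step 2, then $|\widetilde\chi_p/\chi-1|\le\mathbb E\,\e^{A|\log Y_p|}-1$, which is at most $\delta$ for large $p$. Replacing $\chi$ by $\widetilde\chi_p$ turns $q$ into $x^{n+p}$ times a completely monotone function. An integrable function of this form is a multiple of the density of a scale mixture of the Erlang distribution of order $n+p+1$. Its integral is $1+O(\delta)$. Normalizing and applying Lemma~\ref{discrete} gives (b).
\end{proof}

For $a>\e^{-\omega^2/2}$, the proof of Example~\ref{threshold} shows that (c) fails. The relative error in approximating that distribution is therefore bounded away from zero over all $G$ and $H$. In the other direction, uniform accuracy and an exact tail can be obtained together.

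\begin{Corollary}\label{both}
Let $F$ be continuous, heavy-tailed and reproduced by some Erlang distribution; for instance, let $F$ be lognormal. For every $\eps>0$, some Erlang scale mixture with discrete scaling has a tail $M$ such that $|M/\Ft-1|\le\eps$ on $[0,\infty)$ and $M\sim\Ft$.
\end{Corollary}

\begin{proof}
Condition (A) implies (c). So there are tails $M_1$ and $M_2$ of Erlang scale mixtures with $M_1\sim\Ft$ and $|M_2/\Ft-1|\le\eps$. Put $d=M_1-M_2$, and choose $X$ with $|d|\le2\eps\Ft$ on $[X,\infty)$. Let $w(x)=x/(x+b)$, with $b$ so large that $w(X)\le\eps\Ft(X)$.

The functions $1/x$, $w/x$ and $1-w$ are completely monotone. Hence $-wM_1'-(1-w)M_2'$ is an integer power of $x$ times a completely monotone function. Its integral over $(x,\infty)$ is
\[
 M_2(x)+w(x)d(x)+\int_x^\infty d(y)w'(y)\,\dd y .
\]
This differs from $\Ft(x)$ by at most $6\eps\Ft(x)$, and it is asymptotic to $M_1(x)$. The scaling measure has mass $1+O(\eps)$. Normalize it by multiplying its restriction to a large bounded interval by $1+O(\eps)$, which does not affect the asymptotics. Finally apply Lemma~\ref{discrete} and rename $\eps$.
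\end{proof}

\begin{Example}[Approximable but not reproducible]
Let $F$ be continuous with $\Ft(x)=x^{-\alpha}(1+a\cos(\omega\log x))$ for large $x$, where $\alpha,\omega>0$ and $0\le a\le\alpha/|\alpha+\ii\omega|$. This is the range of $a\ge0$ in which the function decreases. Conditions (A) and (c) hold, so $F$ can be approximated uniformly. The limits in (B) are multiples and dilations of $h(t)=t^{-\alpha}(1+a\cos(\omega\log t))$. Inverting the Laplace transform $-h'(t)/t^k$ shows that the Erlang distribution of order $k+1$ reproduces $F$ if and only if
\[
 a\le\frac\alpha{|\alpha+\ii\omega|}\cdot\frac{|\Gamma(\alpha+k+1+\ii\omega)|}{\Gamma(\alpha+k+1)} .
\]
When $a=\alpha/|\alpha+\ii\omega|$, the derivative $h'$ has zeros. A nonconstant $G$-mixture has a strictly negative derivative, so in this case no PH distribution reproduces $F$.
\end{Example}

\section{Conclusion}\label{sec6}

We have characterized the heavy tails that scale mixtures of a given PH distribution reproduce, and those that the whole class approximates in uniform relative error. Discrete scaling is no restriction in either problem, provided that its support may depend on the target. The lognormal can be matched in both senses at once. On the other hand, smoothness, subexponentiality and membership of the Gumbel domain together do not guarantee a match in either sense.

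The proof of Theorem~\ref{stability} uses compactness and gives no explicit value of $n$ in terms of $\eps$. For the same reason, Theorem~\ref{closure} gives no bound on the Erlang order. We leave these quantitative questions open.

\section{Appendix}

We record the two classical results on Laplace transforms used above.

\begin{theorem}[Bernstein--Widder]\label{BW}
A continuous real function $f$ on an open interval $J$ is the Laplace transform of a nonnegative measure on $\RL$ if and only if $[f((x_i+x_j)/2)]_{i,j=1}^m$ is positive semidefinite for all $m$ and all $x_1,\dots,x_m\in J$. The measure is unique.
\end{theorem}

See \citet{Wid} and \citet[Theorem 5.5.4]{Akh}. A symmetric matrix is positive semidefinite exactly when all its principal minors are nonnegative. So for $f>0$ the condition says that $D(f;\mathbf x)\ge0$ for all $\mathbf x$.

\begin{theorem}[\citealp{Cur}]\label{Curtiss}
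Let $\mu_n$ and $\mu\neq0$ be nonnegative measures on $\RL$ whose Laplace transforms are finite on $(-1,1)$. If the transforms of $\mu_n$ converge pointwise there to that of $\mu$, then $\mu_n\to\mu$ weakly.
\end{theorem}

\end{document}
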